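\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\done}{\hfill$\Box$}

\title{How Much Randomness Does a Decision-Aware Model Need?\\
Two-Outcome Models for Values and Policy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision-aware world models are trained to predict values and are then used to improve a policy.
They are usually deterministic, and under topological conditions this is known to suffice for value prediction.
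We determine how many possible next states a model needs in order to serve both purposes.
A deterministic latent model with the true reward and correct values has a biased policy gradient, for some perturbation of the actor, whenever transition noise affects the value and the local policy gradient is nonzero at almost every visited state.
Our main result is that two next states per state-action pair suffice if the transitions have densities and the policy has no atoms.
There is then a measurable two-outcome model with zero IterVAML error whose value targets and policy gradients are exact for every critic and rollout depth, from almost every start state.
For $k$ value functions, $k+1$ outcomes suffice and can be necessary.
On compact manifolds, under smoothness and non-degeneracy assumptions, smooth two-outcome models have zero IterVAML error and arbitrarily small gradient error.
We also obtain a stabilizing loss that adds no bias for two-outcome models.
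These results concern existence and loss minimizers, not the convergence of training.
\end{abstract}

\section{Introduction}

A model-based agent uses its learned model for two tasks: computing targets for the critic, and computing gradients for the actor \citep{feinberg,heess,amos}.
In a complex environment the model cannot be accurate in every respect.
\emph{Decision-aware model learning} therefore asks only that it predict values correctly \citep{vaml,grimm}.
IterVAML \citep{itervaml} and MuZero \citep{muzero} are the best known instances.

Most implementations use a deterministic latent model, even if the environment is stochastic \citep{oh,muzero,tdmpc}.
\citet{lambda} justified this choice.
Answering a conjecture of \citet{oh}, they showed that on a compact connected state space, under continuity assumptions, some deterministic model has zero IterVAML error.
Their theory covers the critic, while their agents also differentiate the model to train the actor, which they support by experiments.
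They further note that their stabilizing loss is biased in stochastic environments and ask for an unbiased one.
Later experiments found that stochastic models can outperform deterministic ones \citep{cvaml}, which the theory of value prediction does not account for.

\paragraph{Research question:}
We ask (a) whether a deterministic model with correct values can also give correct policy gradients, (b) how much randomness is needed if it cannot, and (c) which loss selects a model that does both.

\paragraph{Contributions:}
The answer to (a) is negative.
Assume that the model has the true reward, that noise affects the value, and that the local policy gradient is nonzero almost everywhere.
Then every deterministic model with correct values has a biased gradient in some direction, whatever its latent space (Proposition~\ref{prop:bias}).
The same holds for stochastic models with correct values at which MuZero's value loss is stationary.
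In an example, the bias drives the actor toward the worst policy in its class (Proposition~\ref{prop:worst}).

The answer to (b) is one biased coin flip per step.
If the transitions have densities and the policy has no atoms, a model with two possible next states has zero IterVAML error, the true law of state trajectories, and the true policy gradients (Proposition~\ref{prop:exact}).
The number two does not depend on the dimension of the state or the noise, on the rollout depth, or on the size of the actor.
The proof rests on a representation lemma that makes a kernel sparse while preserving finitely many conditional expectations exactly, both forward and backward in time.
The exact model is only measurable.
Under additional regularity assumptions we therefore also construct smooth two-outcome models, which keep the values exact and approximate the gradients (Proposition~\ref{prop:smooth}).

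For (c), we give a stabilizing loss that needs one real transition per sample and shares a two-outcome minimizer with IterVAML (Proposition~\ref{prop:stab}).

\section{Background}

\paragraph{Reinforcement Learning:}
We consider an MDP $(\X,\A,p,r,\gamma)$ with standard Borel state and action spaces, bounded reward, and $\gamma\in(0,1)$.
All functions and kernels are Borel.
We write $pV(x,a)=\int V(x')\,p(\dd x'|x,a)$.
For a policy $\pi$ and a scalar or vector function $h(x,a)$, let
\[
p^h(\cdot|x)=\int h(x,a)\,p(\cdot|x,a)\,\pi(\dd a|x),\qquad
r^h(x)=\int h(x,a)\,r(x,a)\,\pi(\dd a|x).
\]
For $h=1$ we write $p^\pi$ and $r^\pi$.
The Bellman operator $\T W=r^\pi+\gamma p^\pi W$ has fixed point $V^\pi$.
A start distribution $\nu$ induces the occupancy measure $\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\nu(p^\pi)^t$.

\paragraph{Model-based RL:}
A latent model consists of a kernel $\hat p$ and a bounded reward $\hat r$ on a standard Borel space $\Z$.
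We take the encoder to be injective, so that $\X\subseteq\Z$, and assume $\hat r=r$ on $\X\times\A$.
The actor and critic are defined on all of $\Z$.
The case $\Z=\X$ covers observation-space models and the bijective encoders of \citet{lambda}.
Quantities computed in the model carry a hat.

A model has \emph{$N$ outcomes} if
\[
\hat p(\cdot|z,a)=\sum_{j=1}^{N}w_j(z,a)\,\delta_{f_j(z,a)}
\]
for maps $f_j$ and probability weights $w_j$.
Deterministic models have one outcome.

\subsection{Decision-aware model losses}

\paragraph{IterVAML:}
For a critic $V$, the loss is $\mathcal{L}_{\text{IterVAML}}=\E[(\hat pV(x,a)-V(x'))^2]$, where $x\sim\rho$, $a\sim\pi(\cdot|x)$ and $x'\sim p(\cdot|x,a)$.
Up to a constant it equals $\E[(\hat pV-pV)^2]$.
The model has \emph{zero IterVAML error for $V$} if $\hat pV=pV$ on $\X\times\A$.

We call a model \emph{value-correct} if it has zero IterVAML error for its own value function $\hat V=\hat\T\hat V$.
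This is the ideal result of training the model with IterVAML and the critic on model rollouts.
On $\X$, the function $\hat V$ then solves the true Bellman equation and equals $V^\pi$.

\paragraph{MuZero:}
MuZero also trains the critic at predicted states.
Its one-step value loss with target network $\hat V$ is
\[
\mathcal{L}_{\text{MuZero}}(W)=\E\big[(W(\hat z')-r(x',a')-\gamma\hat V(x''))^2\big].
\]
Given $(x,a)$, the prediction $\hat z'\sim\hat p(\cdot|x,a)$ is independent of the real on-policy continuation $(x',a',x'')$.

\subsection{Actor-critic learning}

\paragraph{Value learning:}
For a bounded critic $W$, the expected $n$-step value expansion target is $\hat\T^nW$ \citep{feinberg}.
Its counterpart in the environment is $\T^nW$.

\paragraph{Policy learning:}
The actor outputs finitely many parameters of the action distribution, for example the mean and log standard deviation of a Gaussian.
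Let $\psi(x,a)$ be the gradient of the log-density with respect to these outputs, and assume that $\int|\psi|\,\dd\pi$ is bounded in the state.
Changing a weight of the actor moves the outputs in a state-dependent \emph{direction} $u(x)$, which we take to be bounded.
By the product rule, as in the policy gradient theorem \citep{pg}, the derivative of $\T^nW$ in this direction is
\begin{equation}\label{eq:grad}
G_n(W,u)=\sum_{t=0}^{n-1}\gamma^t(p^\pi)^t\Big[u\cdot\big(r^\psi+\gamma\,p^\psi\,\T^{n-t-1}W\big)\Big].
\end{equation}
This is a function of the start state.
For $n=\infty$ we read $\T^{\infty}W=V^\pi$, which gives the full policy gradient.

We use (\ref{eq:grad}) as the definition, because it also applies to models that are not differentiable.
For a smooth model in which derivative and expectation can be exchanged, $\hat G_n$ is the mean of the stochastic value gradient \citep{heess}, with the sum over outcomes carried out explicitly.

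\section{Policy gradient bias in stochastic environments}

We first show that correct values and correct gradients conflict unless the model is random.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{A correct gradient requires the correct value variance}

Let $g=r^\psi+\gamma p^\psi V^\pi$ be the local policy gradient, and let $g^*:(0,1)\to[0,\infty)$ be the quantile function of $|g|$ under $\rho$.
With $x\sim\rho$ and $a\sim\pi(\cdot|x)$, define
\[
\sigma^2=\E\big[\Var_{p(\cdot|x,a)}V^\pi\big],\qquad
\hat\sigma^2=\E\big[\Var_{\hat p(\cdot|x,a)}\hat V\big].
\]

\begin{proposition}\label{prop:bias}
Consider a value-correct model on any latent space, with $\Delta=\sup\hat V-\inf\hat V>0$.
Let $n=\infty$, or let $2\le n<\infty$ and $\nu$ be stationary for $p^\pi$.
Then, with the supremum taken over directions on $\Z$,
\[
\sup_{|u|\le1}\left|\int\big(\hat G_n(\hat V,u)-G_n(V^\pi,u)\big)\,\dd\nu\right|
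\;\ge\;\Big(\sum_{t<n}\gamma^t\Big)\int_0^\tau g^*(s)\,\dd s,
\qquad \tau=\frac{4|\sigma^2-\hat\sigma^2|}{C\Delta^2}.
\]
Here $C$ depends only on $n$ and $\gamma$, and $C=(1+\gamma)/\gamma$ for $n=\infty$.

Moreover, $\hat\sigma=0$ if the model is deterministic, or if $\hat V$ is a stationary point of $\mathcal{L}_{\text{MuZero}}$.
In both cases the bias is strictly positive whenever $\sigma>0$ and $g\ne0$ $\rho$-almost everywhere.
\end{proposition}

If $\hat r$ takes values in $[0,1]$, then $\Delta\le1/(1-\gamma)$, so a single positive bound applies to all deterministic architectures.
The proposition also separates the two losses.
An IterVAML model can hope to avoid the bias by being stochastic.
For a value-correct model, any variance in the predicted value makes MuZero's value loss non-stationary at $\hat V$.

\subsection{The bias can reverse policy improvement}

\begin{proposition}\label{prop:worst}
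There are an MDP and a family of Gaussian policies $(\pi_\theta)_{\theta\in\R}$ with the following property.
For every $\theta$, deterministic value-correct models with $\Z=\X$ exist.
For each of them and every $n\ge2$, the model's gradient in $\theta$ at the start state, computed with the critic $V^{\pi_\theta}$, is negative, while the true gradient is positive.
Gradient ascent with a constant step size and any such models drives the return to its infimum over the family.
\end{proposition}

\section{Decision-aware models with few outcomes}

We now show that the smallest possible departure from determinism removes the conflict.
In this section $\Z=\X$ and $\hat r=r$.

\subsection{Exact values and gradients with two outcomes}

\begin{proposition}[Main result]\label{prop:exact}
Fix a policy $\pi$ and a start distribution $\nu$.
\begin{enumerate}
\item[(a)] Assume that $\pi(\cdot|x)$ has no atoms, and that $p(\cdot|x,a)\ll\lambda(\cdot|x)$ for some probability kernel $\lambda$ and all $(x,a)$.
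Let $V_1,\dots,V_k$ be bounded functions, $k\ge0$.
Then there is a model with $k+1$ outcomes that has zero IterVAML error for each $V_i$ and satisfies the following at $\nu$-almost every start state.
Its state trajectories under $\pi$ have the true law, and
\begin{equation}\label{eq:exact}
\hat\T^nW=\T^nW,\qquad \hat G_n(W,u)=G_n(W,u)
\end{equation}
simultaneously for all $n\le\infty$, all bounded critics $W$ and all directions $u$.
For $k=1$ and $V_1=V^\pi$, the model is value-correct.

\item[(b)] Let $\pi$ be arbitrary, for instance a policy over discrete actions.
Assume that $\rho$ has no atoms and that all $p(\cdot|x,a)$ have densities with respect to one probability measure.
Then some value-correct two-outcome model satisfies $\int\hat G_\infty\,\dd\nu=\int G_\infty\,\dd\nu$ in every direction.

\item[(c)] For each $k\ge1$, the number $k+1$ in (a) cannot be reduced, even for $\X=[0,1]$ and continuous $V_i$.
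\end{enumerate}
\end{proposition}

The assumption on $p$ in (a) holds for countable state spaces and for transition densities.
It also holds for the action-noise environments of \citet{lambda}.
If $x'=F(x,a+\xi)$ and $\xi$ has a density, take $\lambda(\cdot|x)$ to be the image of a Gaussian under $F(x,\cdot)$.
No compactness, connectedness or continuity is required.

The case $k=0$ shows that a deterministic model can have exact gradients if it is not asked to minimize IterVAML.
Together with the result of \citet{lambda}, this means that one outcome can serve either purpose alone.
Under the conditions of Propositions~\ref{prop:bias} and~\ref{prop:exact}(a), serving both takes exactly two.

The reason is that a model can borrow randomness from the sampled action.
IterVAML fixes the mean of the next value given that action, so the randomness of the value itself cannot be borrowed.
The coin supplies it.

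\subsection{Smooth models}

To backpropagate through a model, its outcomes and weights must be differentiable.
This is compatible with zero IterVAML error if we allow an arbitrarily small gradient error.

\begin{proposition}\label{prop:smooth}
Let $\X$ be a compact connected smooth manifold without boundary, of dimension at least two, and let $\A=\R^m$.
Let $r$ be continuous, and let $p$ be weakly continuous, with each $p(\cdot|x,a)$ having a density.
Let $V$ be smooth with finitely many critical points, and let $pV$ be smooth.

Then there is a sequence of smooth two-outcome models, each with zero IterVAML error for $V$, along which
\[
\sup_{n\le\infty}\Big(\|\hat\T^nW-\T^nW\|_\infty+\|\hat G_n(W,u)-G_n(W,u)\|_\infty\Big)\to0.
\]
The same sequence works for all continuous $W$ and $u$ and all Gaussian policies with continuous mean and continuous positive standard deviation.

Suppose further that $V=V^\pi$ for such a policy, that $\sigma>0$, and that $g\neq0$ $\rho$-almost everywhere.
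Then no sequence of deterministic models with zero IterVAML error for $V$ has this property.
\end{proposition}

These models oscillate increasingly fast in the action.
This is unavoidable if $\dim\X>m$ (Appendix~\ref{app:discussion}).
We do not bound the variance of the resulting gradient estimator.

\subsection{An unbiased stabilizing loss}

Latent self-prediction pulls a prediction toward the mean next state, which conflicts with IterVAML for nonlinear critics \citep{lambda}.
Proposition~\ref{prop:exact} suggests comparing predicted and real states only after averaging over the action.

Let $\X\subseteq\R^D$, $\kappa(y,y')=\exp(-|y-y'|^2)$ and $h=(1,\psi)$.
Given a real transition $(x,a,x')$, draw two fresh actions $a_1,a_2\sim\pi(\cdot|x)$ and predictions $\hat x_i\sim\hat p(\cdot|x,a_i)$ independently.
Define
\[
\mathcal{L}_{\text{stab}}=\E\Big[\langle h(x,a_1),h(x,a_2)\rangle\,\kappa(\hat x_1,\hat x_2)-2\,\langle h(x,a_1),h(x,a)\rangle\,\kappa(\hat x_1,x')\Big].
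\]
Up to a constant, this is a weighted squared maximum mean discrepancy \citep{mmd}.
Only the model is sampled twice.

\begin{proposition}\label{prop:stab}
Under the assumptions of Proposition~\ref{prop:exact}(a), let $V$ be bounded and $\beta>0$.
Then $\mathcal{L}_{\text{IterVAML}}+\beta\mathcal{L}_{\text{stab}}$ attains its minimum over two-outcome models.
Every minimizer has $\hat pV=pV$ almost surely under the data distribution and satisfies (\ref{eq:exact}) at $\nu$-almost every start state.
\end{proposition}

\section{Related work}

\textbf{VAML and MuZero:}
The closest results are the deterministic representation and the MuZero value bias of \citet{lambda}, refined by \citet{cvaml}.
Our derivation of $\hat\sigma=0$ for MuZero uses their rescaling argument.
\citet{jiang} gives a stochastic MDP in which the multi-step MuZero loss prefers a wrong model.
\citet{stochmuzero} and \citet{debes} use stochastic models for planning and for value gradients, respectively.
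Our question is how few outcomes such a model can have.
\citet{pegasus} make a simulator deterministic by storing its random numbers in the state, whereas our constructions add no state.

\textbf{Other decision-aware algorithms:}
\citet{paml} and \citet{doro} train models for the policy gradient and bound its error by the model error.
\citet{nota} show that a wrong weighting of states can lead to the worst policy.
Proposition~\ref{prop:bias} shows that determinism and value-correctness force a wrong weighting.
The underlying fact, that a conditional mean is less dispersed than its target, also drives the perception-distortion tradeoff \citep{blau}.

\textbf{Sparse kernels:}
Matching $k$ expectations of one distribution with $k+1$ atoms is classical \citep{richter}.
So is removing randomization while preserving finitely many integrals, for finite decision sets \citep{dww}.
On the real line, under atomlessness assumptions, \citet{bj} construct martingale couplings with two outcomes, and \citet{nwz} construct martingale couplings that are deterministic backward in time.
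Our Lemma~\ref{lem:sparse} needs a density, which these two results do not.
In return, it handles any finite number of forward and backward constraints together, on arbitrary standard Borel spaces.
We are not aware of an earlier statement of it.
The Baire category method and the fast loops in our proofs are standard tools of convex integration \citep{gromov,kirchheim}.

\section{Conclusions}

Under the conditions of Proposition~\ref{prop:bias}, a deterministic model that predicts values perfectly gives a biased policy gradient.
With transition densities and an atomless policy, a second outcome removes this bias for IterVAML, and a simple auxiliary loss selects such a model.
For value-correct models at which MuZero's value loss is stationary, no number of outcomes helps.

Like the representation result they build on, our results describe what a model class contains.
They give no bound on network size, sample complexity or optimization time, and we report no experiments.
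Whether two-outcome prediction heads are easy to train remains open.

\appendix

\section{Proofs and mathematical details}\label{app:proofs}

The main result needs three lemmas.
The first replaces a kernel by a map while preserving finitely many backward conditional expectations.
The second writes a distribution as a mixture of simplices with the same mean.
The third combines them.
Standard facts are stated in Appendix~\ref{app:facts}.

All spaces are standard Borel.
Let $\mu$ be a probability measure on a space $S$, let $c:S\to\mathcal{C}$ be a Borel map, which we call the \emph{context}, and let $\mu_c$ be the conditional law of $s$ given its context.
A kernel $q$ on $S$ is \emph{dominated} if $q(\cdot|s)\ll\lambda(\cdot|c(s))$ for some probability kernel $\lambda$ and $\mu$-almost every $s$.

\begin{lemma}[Purification]\label{lem:pure}
Assume that almost every $\mu_c$ has no atoms.
Let $q$ be a dominated kernel from $S$ to $\Omega$, let $h:S\to\R^l$ be integrable, and let $\mathcal{D}$ be a countable family of Borel subsets of $\Omega$.
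Then there is a Borel map $f:S\to\Omega$ such that, with $s\sim\mu$ and $\omega\sim q(\cdot|s)$,
\[
\E\big[h(s)\,\varphi(c(s),f(s))\big]=\E\big[h(s)\,\varphi(c(s),\omega)\big]
\quad\text{for all bounded Borel }\varphi .
\]
Moreover, for almost every $s$, each $D\in\mathcal{D}$ that contains $f(s)$ has $q(D|s)>0$.
\end{lemma}

\paragraph{Proof:}
Replace $\mu$ by the equivalent probability measure proportional to $(1+|h|)\mu$, and $h$ by $(1,h/(1+|h|))$.
We may thus assume that $h$ is bounded and has the constant $1$ as a coordinate.
By appending the context to its output, we regard $q$ as a kernel to $Y=\mathcal{C}\times\Omega$.

\emph{Step 1: a compact set of kernels.}
Let $\mathcal{K}_0$ be the set of kernels $q'$ with $q'(\cdot|s)\ll q(\cdot|s)$ almost everywhere and
\begin{equation}\label{eq:back}
\int h(s)\,q'(B|s)\,\mu(\dd s)=\int h(s)\,q(B|s)\,\mu(\dd s)\quad\text{for all Borel }B\subseteq Y.
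\end{equation}
The couplings $\mu\otimes q'$ all have the same two marginals.
Let $\mathcal{K}$ be the closure of $\mathcal{K}_0$ in the compact metrizable space of Fact~1.
Three properties pass to the closure: equation (\ref{eq:back}) holds, the output context equals $c(s)$, and $q'(B|s)=0$ almost everywhere on $\{q(B|s)=0\}$ for each $B$.
It therefore suffices to find a deterministic kernel in $\mathcal{K}$.

For Borel $B\subseteq Y$, let
\[
N_B(q')=\int q'(B|s)\big(1-q'(B|s)\big)\,\mu(\dd s).
\]
On $\mathcal{K}$ this is a constant minus $\|q'(B|\cdot)\|^2_{L^2(\mu)}$, so it is upper semicontinuous.
Hence $\{N_B<5\delta\}$ is open.
We show below that it is dense for every $\delta\in(0,1/2)$.
By Baire's theorem, some $q^*\in\mathcal{K}$ then has $N_B(q^*)=0$ for all $B$ in a countable generating algebra.
For almost every $s$, the measure $q^*(\cdot|s)$ takes only the values $0$ and $1$ on this algebra.
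It is therefore a point mass, which defines $f$.

\emph{Step 2: pairing the outputs.}
To prove density, it is enough to approximate a given $q'\in\mathcal{K}_0$.
Put $\alpha(s)=q'(B|s)$ and $S'=\{\delta\le\alpha\le1-\delta\}$.
The complement of $S'$ contributes at most $\delta$ to $N_B$, so we may assume $\mu(S')>0$.

Draw $s\sim\mu(\cdot|S')$.
Then independently draw $y_1$ from $q'(\cdot|s)$ conditioned on $B$, and $y_0$ from $q'(\cdot|s)$ conditioned on the complement of $B$.
Returning $y_1$ with probability $\alpha(s)$, and $y_0$ otherwise, reproduces $q'$.
Let $\xi=(y_0,y_1)$, which determines the context $c$, and let $\mu_\xi$ be the conditional law of $s$ given $\xi$.
Given $c$, the joint law of $s$ and the two outputs has a density with respect to $\mu_c\otimes\lambda(\cdot|c)\otimes\lambda(\cdot|c)$.
By Bayes' rule, $\mu_\xi\ll\mu_c$ for almost every $\xi$.

\emph{Step 3: a deterministic choice within each pair.}
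Embed $S$ in $[0,1]$ and set $U(s)=\mu_{c(s)}([0,s])$.
This variable is uniform under almost every $\mu_c$.
Let $e_n(s)=1$ if the fractional part of $nU(s)$ is below $\alpha(s)$, and $e_n(s)=0$ otherwise.
Then $\int(e_n-\alpha)v\,\dd\mu_c\to0$ for all $v\in L^1(\mu_c)$.
For constant $\alpha$ this is Fact~2 applied to $\E[v|U]$.
It extends to simple $\alpha$ by linearity, and to general $\alpha$ by taking $v\ge0$ and bounding $\alpha$ above and below by simple functions.
Since $\mu_\xi\ll\mu_c$, almost every $\xi$ satisfies
\begin{equation}\label{eq:mix}
\int(e_n-\alpha)\,v\,\dd\mu_\xi\to0\quad\text{for all bounded }v.
\end{equation}

\emph{Step 4: an exact correction for each pair.}
With $^+$ denoting the pseudoinverse, let
\[
\theta_n(\xi)=\Big(\int hh^\top\dd\mu_\xi\Big)^+\int(e_n-\alpha)\,h\,\dd\mu_\xi .
\]
This is a least-squares coefficient, so $e_n-\alpha-\theta_n\cdot h$ is orthogonal to $h$ in $L^2(\mu_\xi)$.
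By (\ref{eq:mix}), $\theta_n(\xi)\to0$ almost surely.
Let $E_n$ be the event $\|h\|_\infty|\theta_n(\xi)|\le\delta^2$, which depends only on $\xi$, and set
\[
b_n(s,\xi)=\alpha(s)+(1-\delta)\big(e_n(s)-\alpha(s)-\theta_n(\xi)\cdot h(s)\big)\one_{E_n}.
\]
On $S'$ we have $\delta\alpha+(1-\delta)e_n\in[\delta^2,1-\delta^2]$, so $b_n\in[0,1]$.
Define $q_n$ on $S'$ by drawing $\xi$ and returning $y_1$ with probability $b_n$, and $y_0$ otherwise.
Let $q_n=q'$ elsewhere.
Then $q_n(\cdot|s)\ll q'(\cdot|s)$, and for bounded $v$ and Borel $B'$,
\[
\int v(s)\,(q_n-q')(B'|s)\,\mu(\dd s)
=\mu(S')\,\E\Big[\big(\one_{B'}(y_1)-\one_{B'}(y_0)\big)\int(b_n-\alpha)\,v\,\dd\mu_\xi\Big].
\]
If $v$ is a coordinate of $h$, the inner integral is zero, so $q_n\in\mathcal{K}_0$.
For general $v$ it is bounded and tends to zero almost surely, so $q_n\to q'$.

Finally, $q_n(B|s)=\E[b_n|s]$ on $S'$, and $t(1-t)\le|t-e|$ for $t\in[0,1]$ and $e\in\{0,1\}$.
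Therefore
\[
N_B(q_n)\le\delta+\E|b_n-e_n|\le\delta+(\delta+\delta^2)+\Pr(E_n^c),
\]
which is below $5\delta$ for large $n$. \done

\medskip
For the next lemma, let $p$ be a kernel from $S$ to $\X$, let $\Phi:\X\to\R^k$ be bounded, and write $\bar v(s)=p\Phi(s)$.
Let $\Omega$ be the set of tuples $\omega=(y_0,\dots,y_i)$ of states with $0\le i\le k$, and let $\Lambda(\cdot|s)=\sum_{i=0}^kp(\cdot|s)^{\otimes(i+1)}$.
Let $\Gamma$ be the Borel set of pairs $(s,\omega)$ for which the points $\Phi(y_j)$ are affinely independent and have $\bar v(s)$ in their convex hull.
On $\Gamma$, the barycentric coordinates of $\bar v(s)$ are
\begin{equation}\label{eq:bary}
w(s,\omega)=M(\omega)^+\,(1,\bar v(s)),
\end{equation}
where $M(\omega)$ has columns $(1,\Phi(y_j))$.
The distribution $\beta_{s,\omega}=\sum_jw_j(s,\omega)\delta_{y_j}$ has at most $k+1$ atoms, and $\Phi$ has mean $\bar v(s)$ under it.

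\begin{lemma}[Decomposition into simplices]\label{lem:simplex}
For every $s$, the section $\Gamma_s$ satisfies $\Lambda(\Gamma_s|s)>0$.
There is a kernel $q$ such that, for $\mu$-almost every $s$,
\[
q(\cdot|s)\ll\Lambda(\cdot|s),\qquad q(\Gamma_s|s)=1,\qquad p(\cdot|s)=\int\beta_{s,\omega}\,q(\dd\omega|s).
\]
\end{lemma}

\paragraph{Proof:}
Let $K$ be the support of the law of $\Phi$ under $p(\cdot|s)$.
The mean $\bar v(s)$ lies in the interior of the convex hull of $K$, relative to the affine hull of $K$.
Otherwise a proper supporting hyperplane would contain $K$.
The mean is thus interior, in the same sense, to the convex hull of finitely many points of $K$.
This remains true if those points are moved slightly within $K$.
So with positive probability, the images of finitely many independent samples have $\bar v(s)$ in their convex hull.
By Carath\'eodory's theorem, an affinely independent subset of these images does as well.
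A union bound over the subsets gives $\Lambda(\Gamma_s|s)>0$.

For a finite measure $Q$ on $\Gamma$, let $\beta Q(\dd s,\dd y)=\int_\Omega Q(\dd s,\dd\omega)\,\beta_{s,\omega}(\dd y)$, which has the same mass as $Q$.
Call $Q$ \emph{admissible} if $Q\ll\mu\otimes\Lambda$ and $\beta Q\le\mu\otimes p$.
Starting from zero, repeatedly add a measure that keeps the sum admissible and has at least half the supremum of the masses that could be added.
The masses are summable.
The total $Q$ is therefore admissible, and no nonzero measure can be added to it.

Write the remainder as $\mu\otimes p-\beta Q=\vartheta\cdot(\mu\otimes p)$ with $0\le\vartheta\le1$.
Both $p(\cdot|s)$ and $\beta_{s,\omega}$ give $\Phi$ the mean $\bar v(s)$.
Hence $\int\vartheta(s,y)(\Phi(y)-\bar v(s))\,p(\dd y|s)=0$ almost everywhere.
Suppose the remainder is nonzero, and define
\[
Q'(\dd s,\dd\omega)=(k+1)^{-2}\,\one_\Gamma(s,\omega)\prod_j\vartheta(s,y_j)\;\Lambda(\dd\omega|s)\,\mu(\dd s).
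\]
The first paragraph, applied to the normalized remainder at each $s$, shows that $Q'\ne0$.
Each weight $w_j$ is at most one, and each of the other factors $\vartheta$ integrates to at most one.
So $\beta Q'$ is at most $(k+1)^{-2}\sum_{i=0}^k(i+1)\le1$ times the remainder.
Then $Q+Q'$ is admissible, a contradiction.
Thus $\beta Q=\mu\otimes p$, and disintegrating $Q=\mu\otimes q$ gives the claim. \done

\begin{lemma}[Sparse Representation Lemma]\label{lem:sparse}
Assume that almost every $\mu_c$ has no atoms, that $p$ is dominated, and that $h:S\to\R^l$ is integrable.
Then there is a kernel $\hat p$ with $k+1$ outcomes such that $\hat p\Phi=p\Phi$ everywhere and
\[
\int h(s)\,\hat p(\cdot|s)\,\mu_c(\dd s)=\int h(s)\,p(\cdot|s)\,\mu_c(\dd s)\quad\text{for almost every }c.
\]
\end{lemma}

\paragraph{Proof:}
The kernel $q$ of Lemma~\ref{lem:simplex} is dominated by the normalized sum of the powers $\lambda(\cdot|c)^{\otimes(i+1)}$.
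Apply Lemma~\ref{lem:pure} to $q$ with the enlarged feature vector $h\otimes(1,\bar v)$.
Let $\mathcal{D}$ contain the set of tuples with affinely dependent images.
For each tuple length, let it also contain the preimages of rational open balls under $\omega\mapsto(\Phi(y_j))_j$.

For almost every $s$, the image of the resulting tuple $f(s)$ is affinely independent.
It is also a limit of tuples of the same length whose convex hulls contain $\bar v(s)$.
Hence $f(s)\in\Gamma_s$.
On the exceptional null set, replace $f$ by a Borel selection from $\Gamma$, which exists by Lemma~\ref{lem:simplex} and Fact~3.
Set $\hat p(\cdot|s)=\beta_{s,f(s)}$.
This kernel has $k+1$ outcomes and satisfies $\hat p\Phi=p\Phi$.

Fix Borel sets $B\subseteq\X$ and $C'\subseteq\mathcal{C}$.
By (\ref{eq:bary}), $\beta_{s,\omega}(B)$ is linear in $(1,\bar v(s))$, with coefficients that depend only on $\omega$.
These coefficients are bounded on $\Omega_N=\{\|M(\omega)^+\|\le N\}$.
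Lemma~\ref{lem:pure} therefore gives
\[
\E\big[h(s)\one_{C'}(c(s))\,\beta_{s,f(s)}(B)\,\one_{\Omega_N}(f(s))\big]
=\E\big[h(s)\one_{C'}(c(s))\,\beta_{s,\omega}(B)\,\one_{\Omega_N}(\omega)\big].
\]
Both integrands are bounded by $|h|$.
Letting $N\to\infty$ and using Lemma~\ref{lem:simplex} yields $\E[h\one_{C'}\,\hat p(B|s)]=\E[h\one_{C'}\,p(B|s)]$.
The claim follows by taking all $C'$, and all $B$ in a countable generating algebra. \done

\subsection{Main propositions}

\paragraph{Proof of Proposition~\ref{prop:bias}:}
Write $P=p^\pi$, $\hat P=\hat p^\pi$ and $c_n=\sum_{t<n}\gamma^t$.
Let $\hat\rho_n=c_n^{-1}\sum_{t<n}\gamma^t\nu\hat P^t$.
In both cases of the statement, the corresponding measure for $P$ is $\rho$.
By value-correctness, $\hat r^\psi+\gamma\hat p^\psi\hat V$ agrees with $g$ on $\X$, and we use it to extend $g$ to $\Z$.
Each critic is the fixed point of its Bellman operator, so (\ref{eq:grad}) gives
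\begin{equation}\label{eq:occ}
\int\big(\hat G_n(\hat V,u)-G_n(V^\pi,u)\big)\,\dd\nu=c_n\int u\cdot g\;\dd(\hat\rho_n-\rho).
\end{equation}

We claim that $\rho(P-\hat P)=(\rho-\hat\rho_n)K(\hat P)$ for a power series $K$ that depends only on $n$ and $\gamma$ and has absolutely summable coefficients.
For $n=\infty$, the identity $\rho(I-\gamma P)=(1-\gamma)\nu=\hat\rho_\infty(I-\gamma\hat P)$ gives $K(w)=(1-\gamma w)/\gamma$.

For finite $n$ we have $\nu=\rho=\rho P$, so
\[
c_n(\rho-\hat\rho_n)=\sum_{t=1}^{n-1}\gamma^t\rho(I-\hat P^t)=\rho(P-\hat P)R(\hat P),
\qquad R(w)=\sum_{t=1}^{n-1}\gamma^t(1+w+\dots+w^{t-1}).
\]
If $|w|\le1$ and $w\ne1$, then $(1-w)R(w)=\sum_t\gamma^t(1-w^t)$ has positive real part.
Also $R(1)>0$.
So $R$ has no zero in the closed unit disc, and $K=c_n/R$ is as required.
In both cases, let $C$ be the sum of the absolute coefficients of $K$.

Let $F=(\hat V-v_0)^2$, where $v_0$ is the midpoint of the range of $\hat V$, so that $0\le F\le\Delta^2/4$.
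The conditional means of $\hat V$ under $p$ and $\hat p$ agree, so $\rho(P-\hat P)F=\sigma^2-\hat\sigma^2$.
The function $K(\hat P)F$ has oscillation at most $C\Delta^2/4$.
By the claim, the positive part $(\rho-\hat\rho_n)_+$ therefore has mass at least $\tau$.
This measure is at most $\rho$, so its integral of $|g|$ is at least $\int_0^\tau g^*$.
The supremum of (\ref{eq:occ}) over $|u|\le1$ equals $c_n\int|g|\,\dd|\rho-\hat\rho_n|$, which proves the bound.

A deterministic model has $\hat\sigma=0$.
For MuZero, the target has conditional mean $pV^\pi=\hat p\hat V$ given $(x,a)$ and is conditionally independent of $\hat z'$.
Hence
\[
\frac{\dd}{\dd t}\mathcal{L}_{\text{MuZero}}\big((1+t)\hat V\big)\Big|_{t=0}
=2\,\E\big[\hat V(\hat z')\big(\hat V(\hat z')-\hat p\hat V(x,a)\big)\big]=2\hat\sigma^2,
\]
which vanishes at a stationary point.
Finally, if $g\ne0$ almost everywhere, then $g^*>0$ on $(0,1)$. \done

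\paragraph{Proof of Proposition~\ref{prop:worst}:}
The states are a start state, the interval $[-1,1]$, and an absorbing end state.
Regardless of the action, the start state moves to a uniform $y\in[-1,1]$, and $y$ moves to the end state.
The only nonzero reward is $r(y,a)=2+y+(y^2-\tfrac16)\tanh a$.
Let $\pi_\theta=\mathcal{N}(\theta,1)$ at every state and $b(\theta)=\E\tanh a$.
Then $|b|<1$, $b'>0$, and
\[
V(y)=2+y+(y^2-\tfrac16)\,b>0,\qquad V(\text{start})=\gamma(2+b/6),\qquad V(\text{end})=0 .
\]
The true gradient is $\gamma b'/6>0$.

A deterministic value-correct model must send every state other than the start to the end state, the only state with value zero.
For each action, it must send the start state to a state of value $2+b/6$.
This is a point $\hat y\in[-1,1]$ with $\hat y=b(\tfrac13-\hat y^2)$, and one exists by the intermediate value theorem.
If $\hat y^2>\tfrac13$, then $|\hat y|\le\hat y^2-\tfrac13<|\hat y|$, which is impossible.
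So $\hat y^2\le\tfrac13$, and the equation gives $|\hat y|\le\tfrac13$.

The model's gradient is thus $\gamma b'\,\E[\hat y^2-\tfrac16]\le-\gamma b'/18$.
As $b'$ is bounded away from zero on bounded intervals, the iterates tend to $-\infty$, where the return approaches its infimum. \done

\paragraph{Proof of Proposition~\ref{prop:exact}:}
(a) Apply Lemma~\ref{lem:sparse} with $S=\X\times\A$, $\mu=\rho\otimes\pi$, $c(x,a)=x$, $\Phi=(V_1,\dots,V_k)$ and $h=(1,\psi)$.
The resulting model has zero IterVAML error for each $V_i$.
It also satisfies
\begin{equation}\label{eq:kernels}
\hat p^\pi(\cdot|x)=p^\pi(\cdot|x),\qquad\hat p^\psi(\cdot|x)=p^\psi(\cdot|x)
\end{equation}
on a Borel set $\X_0$ with $\rho(\X_0)=1$.

Let $\X_1$ be the set of $x$ with $(p^\pi)^t(\X_0|x)=1$ for all $t\ge0$.
By the definition of $\rho$, we have $\nu(\X_1)=1$.
For $x\in\X_1$, the measure $p^\pi(\cdot|x)$ is concentrated on $\X_1$, and so is $p^\psi(\cdot|x)\ll p^\pi(\cdot|x)$.
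The two kernels of the model and of the environment thus coincide on a set that they never leave.
The law of the states, $\T^nW$ and (\ref{eq:grad}) depend on $p$ only through these kernels, which proves (\ref{eq:exact}).
If $V_1=V^\pi$, then $\hat\T V^\pi=V^\pi$ everywhere, so the model is value-correct.

(b) Apply Lemma~\ref{lem:sparse} with the same $\mu$, a constant context, $\Phi=V^\pi$ and $h=1$.
The model is value-correct and has $\rho\hat p^\pi=\rho p^\pi$.
Thus $\rho=(1-\gamma)\nu+\gamma\rho\hat p^\pi$.
The unique solution of this equation is $\hat\rho_\infty$, so (\ref{eq:occ}) vanishes.

(c) Let $p(\cdot|x,a)$ be uniform on $[0,1]$.
Fix $0<\delta<1/(k+2)$ and disjoint closed intervals $I_0,\dots,I_k$, each of length $(1-\delta)/(k+1)$.
The complement $J$ of their union has measure $\delta$.
Let $V_0,\dots,V_k$ be a continuous partition of unity with $V_i=1$ on $I_i$.
Zero error for $V_1,\dots,V_k$ implies zero error for $V_0$.

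At each $(x,a)$, a model with $k$ outcomes misses some $I_i$.
Therefore
\[
\hat p(J|x,a)\ge\hat pV_i(x,a)=pV_i(x,a)\ge\frac{1-\delta}{k+1}>\delta .
\]
So $\hat p^\pi(J|x)>p^\pi(J|x)$ at every state. \done

\paragraph{Proof of Proposition~\ref{prop:smooth}:}
Write $s=(x,a)$ and $\bar v(s)=pV(s)$.
The level sets of $V$ are null sets, so $\min V<\bar v(s)<\max V$.
A \emph{section} over an open set is a smooth map $s\mapsto(f_0,f_1,w)\in\X^2\times[0,1]$ with
\[
(1-w)V(f_0)+wV(f_1)=\bar v(s).
\]
It defines the two-outcome model $(1-w)\delta_{f_0}+w\delta_{f_1}$.
Call $(y_0,y_1)$ a \emph{strict pair} at $s_0$ if $V(y_0)<\bar v(s_0)<V(y_1)$.
Keeping the two points fixed and solving for $w$ gives a section near $s_0$.
A global minimizer and a global maximizer of $V$ give a section $B$ over all of $\X\times\A$.

\emph{Step 1: any two strict pairs at $s_0$ are joined by a smooth family of sections near $s_0$.}
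Let $v_0=\bar v(s_0)$, and let $O$ be the component of $\{V<v_0\}$ that contains $y_0$.
The boundary of $O$ separates $y_0$ from $y_1$.
Since $\X$ is connected and has dimension at least two, this boundary is infinite, so it contains a regular point of $V$.
Near that point, choose a box chart whose first coordinate is $V$.
The part of the box with $V<v_0$ is connected and meets $O$, so it lies in $O$.
The first coordinate line gives a smooth curve $\zeta$ with $V(\zeta(v))=v$ for $|v-v_0|\le\epsilon$, and $\zeta(v_0-\epsilon)\in O$.

Move $f_0$ inside $O$ from $y_0$ to $\zeta(v_0-\epsilon)$, and then along $\zeta$ to $\zeta(\bar v(s))$, always solving for $w$.
For $s$ near $s_0$ we have $V(f_0)\le\bar v(s)<V(y_1)$ throughout, so these are sections.
The last one is $(\zeta(\bar v),y_1,0)$.
A second strict pair is joined in the same way to a section $(\zeta'(\bar v),y_1',0)$.

An outcome of weight zero can be moved freely.
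We connect the last two sections by moving $f_1$ to $\zeta(\bar v)$, raising $w$ to $1$, moving $f_0$ to $\zeta'(\bar v)$, lowering $w$ to $0$, and moving $f_1$ to $y_1'$.
While $w$ changes, both outcomes have value $\bar v(s)$.
Reparametrizing each stage to be constant near its ends makes the concatenation smooth.

\emph{Step 2: local approximation.}
Fix $\delta\in(0,1/3)$, and measure distances between distributions in the Wasserstein-1 metric of a Riemannian metric of diameter one.
By Lemma~\ref{lem:simplex} with $\mu$ a point mass, $p(\cdot|s_0)$ is a mixture of distributions on at most two points that give $V$ the mean $\bar v(s_0)$.
Almost all of them are strict pairs, because level sets are null.
So $p(\cdot|s_0)$ is within $\delta$ of a finite mixture of strict pairs.
By continuity, the same mixture of their sections is within $2\delta$ of $p(\cdot|s)$ near $s_0$.

Cover $K_\delta=\X\times\{|a|\le1/\delta\}$ by finitely many such neighborhoods, chosen small enough for Step~1, and take a smooth partition of unity.
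This gives, for $j=1,\dots,M$, an open set $U_j$, a smooth weight $\lambda_j\ge0$ with compact support in $U_j$, and a smooth family of sections $H_j(s,\tau)$ over $U_j$, $\tau\in[0,1]$, with $H_j(s,0)=B(s)$.
They satisfy $\sum_j\lambda_j\le1$, with equality on $K_\delta$.
On $K_\delta$, the mixture of the $H_j(s,1)$ with weights $\lambda_j(s)$ is within $2\delta$ of $p(\cdot|s)$.

\emph{Step 3: a loop that visits the pairs in turn.}
Choose smooth cutoffs $\chi_j$ with values in $[0,1]$, compactly supported in $U_j$ and equal to one on the support of $\lambda_j$.
Choose a smooth $b:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals one on $[\delta,1-\delta]$.
Place consecutive intervals of lengths $(1-\delta)\lambda_j(s)+\delta/M$ in $[0,1]$.
If $t$ lies at relative position $\tau$ in interval $j$ and $s\in U_j$, let
\[
L(s,t)=H_j\big(s,\chi_j(s)\,b(\tau)\big).
\]
Otherwise let $L(s,t)=B(s)$.
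The lengths are positive and smooth in $s$, and $L=B$ near all endpoints.
So $L$ extends to a smooth family of global sections with period one in $t$.

The loop spends at least a fraction $(1-3\delta)\lambda_j(s)$ of its time at $H_j(s,1)$.
Its time average $\bar p_\delta(\cdot|s)$ is therefore within $5\delta$ of $p(\cdot|s)$ on $K_\delta$.

\emph{Step 4: running the loop along the action.}
Let $\hat p_{\delta,N}$ be the model given by $L(x,a,Na_1)$, where $a_1$ is the first coordinate of $a$.
It is smooth and has zero IterVAML error for $V$.
Let $F\in C(\X)$, and let $\varphi(x,a)$ be continuous with compact support.
Splitting the $a_1$-axis into intervals of length $1/N$ and using uniform continuity gives
\[
\sup_x\Big|\int\varphi\,(\hat p_{\delta,N}F-\bar p_\delta F)\,\dd a\Big|\to0\qquad(N\to\infty).
\]
Also $\bar p_\delta F\to pF$ uniformly on compact sets as $\delta\to0$.
The spaces $C(\X)$ and $C(\X;L^1(\R^m))$ are separable, and the functions $\varphi$ above are dense in the latter.
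A diagonal choice of $(\delta,N)$ thus gives a sequence of models with $\sup_x|\int\varphi\,(\hat pF-pF)\,\dd a|\to0$ for all $F\in C(\X)$ and all $\varphi\in C(\X;L^1(\R^m))$.

The Gaussian densities in the statement, and their products with the coordinates of $\psi$, lie in $C(\X;L^1(\R^m))$.
Hence $\hat p^\pi\to p^\pi$ and $\hat p^\psi\to p^\psi$ strongly as operators on $C(\X)$.
They are uniformly bounded, so finite products also converge strongly.
Now expand $\T^nW$ and (\ref{eq:grad}) in powers of $\gamma$.
The coefficient of $\gamma^t$ is a sum of $O(t+1)$ uniformly bounded terms, each a finite product of this kind applied to a continuous function.
These terms come from a finite list that does not depend on $n$.
Since $\sum_t(t+1)\gamma^t<\infty$, the convergence is uniform in $n$.

\emph{Step 5: deterministic models.}
Suppose a deterministic sequence had the same property for $V=V^\pi$.
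Its members are value-correct.
By (\ref{eq:occ}), $g\hat\rho_\infty\to g\rho$ weakly.
Since $g$ is continuous, every weak limit point of $\hat\rho_\infty$ agrees with $\rho$ on $\{g\ne0\}$.
This set has $\rho$-mass one, so $\hat\rho_\infty\to\rho$ weakly.

For all models in the sequence, $V^2-\gamma\hat p^\pi(V^2)$ equals the same continuous function $F_0=V^2-\gamma\int(pV)^2\,\dd\pi$.
Applying the identity $(\rho-\hat\rho_\infty)(I-\gamma\hat p^\pi)=\gamma\rho(p^\pi-\hat p^\pi)$ to $V^2$ gives
\[
\int F_0\,\dd(\rho-\hat\rho_\infty)=\gamma\sigma^2>0
\]
for each of them.
This contradicts weak convergence. \done

\paragraph{Proof of Proposition~\ref{prop:stab}:}
For a finite signed measure $\eta$, let $\|\eta\|_\kappa^2=\iint\kappa\,\dd\eta\,\dd\eta$.
The Gaussian kernel has a positive Fourier transform, so this quantity is positive unless $\eta=0$.
Given $x$, the pairs $(a,x')$, $(a_1,\hat x_1)$ and $(a_2,\hat x_2)$ are independent.
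Completing the square gives
\[
\mathcal{L}_{\text{stab}}=\E_{x\sim\rho}\sum_j\Big(\big\|\hat p^{h_j}(\cdot|x)-p^{h_j}(\cdot|x)\big\|^2_\kappa-\big\|p^{h_j}(\cdot|x)\big\|^2_\kappa\Big).
\]
So $\mathcal{L}_{\text{stab}}$ is minimal exactly when (\ref{eq:kernels}) holds $\rho$-almost everywhere.
The model constructed for Proposition~\ref{prop:exact}(a) with $k=1$ and $V_1=V$ minimizes both losses at once.
Hence every minimizer of their sum minimizes both.
As shown in that proof, (\ref{eq:kernels}) implies (\ref{eq:exact}). \done

\subsection{Discussion of the assumptions}\label{app:discussion}

\paragraph{Densities:}
Proposition~\ref{prop:exact}(a) fails without an assumption on $p$.
Let $a$ and $\xi$ be independent and uniform on $[0,1]$, let $x'=(a,\xi)$, and let $V$ be the first coordinate.
Zero IterVAML error and the correct law of $x'$ force $V(\hat x')=a$, by comparing second moments.
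With finitely many outcomes, the law of $\hat x'$ then lies on finitely many graphs and cannot be uniform on the square.

\paragraph{The reward head:}
Proposition~\ref{prop:bias} needs $\hat r=r$ on real states.
Take the deterministic model $f$ of Proposition~\ref{prop:exact}(a) with $k=0$, and give it the reward $r+\gamma(pV^\pi-V^\pi\circ f)$.
This model has the true action values and the true occupancy measure, and hence the true policy gradient.
Its reward predictions are wrong whenever $\sigma>0$.

\paragraph{Lipschitz constants:}
Let $\dim\X>m$ in Proposition~\ref{prop:smooth}, and fix $x$.
Suppose the outcome maps of a convergent sequence were uniformly Lipschitz in $a$.
By the Arzel\`a--Ascoli theorem, a subsequence would converge uniformly on a closed ball of actions of probability $1/2$.
The weak limit $p^\pi(\cdot|x)$ would then give mass at least $1/2$ to two Lipschitz images of that ball.
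These images are null sets, which contradicts the existence of a density.

\subsection{Standard results}\label{app:facts}

\paragraph{Fact 1:}
Fix probability measures $\mu$ and $\eta$ on standard Borel spaces $S$ and $Y$.
The kernels $q$ with $\mu q=\eta$, taken up to null sets, form a compact metrizable space in which $q_n\to q$ means that $q_n(B|\cdot)\to q(B|\cdot)$ weakly in $L^2(\mu)$ for every Borel $B$.
To see this, embed both spaces in $[0,1]$, where the couplings of $\mu$ and $\eta$ are weakly compact.
Since the marginals are fixed, approximating measurable functions by continuous ones in $L^1(\mu)$ and $L^1(\eta)$ shows that the two notions of convergence agree.

\paragraph{Fact 2 (Fej\'er's lemma):}
If $\varphi$ is bounded, measurable and has period one, and $v\in L^1[0,1]$, then $\int_0^1v(t)\varphi(nt)\,\dd t\to\int_0^1v\cdot\int_0^1\varphi$ as $n\to\infty$.

\paragraph{Fact 3 \citep[Corollary~18.7]{kechris}:}
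Let $S$ and $\Omega$ be standard Borel spaces, $\Gamma\subseteq S\times\Omega$ a Borel set, and $\Lambda$ a Borel probability kernel with $\Lambda(\Gamma_s|s)>0$ for every $s$.
Then there is a Borel map $f$ with $f(s)\in\Gamma_s$ for every $s$.
We apply this to the kernel $\Lambda/(k+1)$.

\end{document}
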